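# Margin Preserving Embeddings of Metric Spaces with Minimal Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Luxburg and Bousquet (2004) embedded a metric space isometrically into a Banach space in which every training set has the largest possible margin. They bounded the Rademacher complexity of this space by an entropy integral and asked for the smallest space that can be used. We show that all margins can be kept exactly while the complexity drops below every bound that is possible for their space. The entropy integral is the $L^1$ norm of a function of the covering numbers. For every totally bounded metric space we replace it by the $L^2$ norm, which is sharp for every growth rate of the covering numbers. For length spaces and graph metrics we replace it by the $L^\infty$ norm, which is optimal for each such space and each sample size. If a fixed, arbitrarily small fraction of the margin may be lost, this optimal order is reached on every totally bounded space. On the unit square the complexity falls from $\sqrt{\log n/n}$ to $1/\sqrt n$.

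## 1. Introduction

To classify points of a metric space $(\mathcal X,d)$ with a large margin, one can embed $\mathcal X$ isometrically into a Banach space and separate the classes $X^+$ and $X^-$ by a hyperplane. No such embedding gives a margin above $d(X^+,X^-)/2$. Von Luxburg and Bousquet (2004, Theorem 5 and Lemma 12) proved that the Arens-Eells space attains this value for all training sets at once. Its dual unit ball is the set $B$ of 1-Lipschitz functions bounded by $\Delta:=\operatorname{diam}(\mathcal X)$. Their Theorem 18 bounds the Rademacher complexity $R_n(B)$ in terms of the covering numbers $N(u)$ of $\mathcal X$.

To compare bounds of this kind, we put

$$\psi_n(u):=u\sqrt{\frac{\min\{N(u),n\}}{n}}$$

and consider three norms of this function:

$$I_1:=\int_0^\Delta\psi_n(u)\frac{du}{u},\qquad I_2:=\Big(\int_0^\Delta\psi_n(u)^2\frac{du}u\Big)^{1/2},\qquad I_\infty:=\sup_{0<u\le\Delta}\psi_n(u).$$

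As $N$ is non-increasing, $I_\infty/\sqrt2\le I_2\le I_1$. In the critical case $N(u)\asymp u^{-2}$, the orders of $I_1$, $I_2$ and $I_\infty$ are $\log n/\sqrt n$, $\sqrt{\log n/n}$ and $1/\sqrt n$.

The best general covering number bound is $R_n(B)\le CI_1$. It removes a logarithm from the original theorem and follows from the transportation estimates of Boissard and Le Gouic (2014). Refinements depending on the data or the distribution were given by Gottlieb et al. (2016) and Weed and Bach (2019). For the class $B$, the remaining logarithms are necessary. The order $\log n/\sqrt n$ occurs on a Cantor set (Kloeckner, 2020), and $\sqrt{\log n/n}$ occurs on the square (Ajtai et al., 1984).

Further progress therefore requires another space. In their Section 7, von Luxburg and Bousquet ask for the isometric embedding of smallest Rademacher complexity. The Kuratowski embedding used by Hein et al. (2005) can have a much smaller complexity, but it shrinks the margins. Since error bounds depend on the ratio of these two quantities, we compare embeddings which keep the margins. We will see that $I_1$ can then always be replaced by $I_2$, often by $I_\infty$, and never by anything of smaller order than $I_\infty$.

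Section 2 introduces the setting, and Section 3 states the main theorem. The embeddings are constructed in Section 4, and their optimality is proved in Section 5. Section 6 treats soft margins.

## 2. Embeddings and Margins

Throughout, $\mathcal X$ is totally bounded and has at least two points. Covering numbers refer to closed balls with centers in the covered set. The letters $c,C$ denote positive universal constants. We put $r_j:=2^{-j}\Delta$ and fix an $r_j$-cover $Z_j$ with $N_j:=N(r_j)$ points. With $S:=\sqrt n\,I_\infty$ we have

$$\Delta\le S\qquad\text{and}\qquad u^2\min\{N(u),n\}\le S^2\quad(0<u\le\Delta).\tag{1}$$

By an *embedding* we mean a 1-Lipschitz map $\Phi$ from $\mathcal X$ into a Banach space $V$. For sample points $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, the Rademacher averages of a function class and of an embedding are

$$\hat R_n(\mathcal F):=\frac1nE\sup_{f\in\mathcal F}\Big|\sum_i\sigma_if(x_i)\Big|,\qquad \hat R_n(\Phi):=\frac1nE\Big\|\sum_i\sigma_i\Phi(x_i)\Big\|.$$

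The second is the Rademacher average of the unit ball of $V'$. We write $R_n$ for the expectation over an iid sample from a distribution $P$.

**Definition 1 (Margin preserving embedding)** *An embedding is $\theta$-margin preserving if for all finite non-empty $X^+,X^-\subset\mathcal X$ there are $T\in V'$ with $\|T\|\le1$ and $b\in\mathbb R$ such that*

$$\pm(T\Phi(x)+b)\ge\theta\, d(X^+,X^-)/2\qquad\text{for all }x\in X^\pm .$$

*For $\theta=1$ we call it margin preserving.*

Taking single points for $X^\pm$ shows that a margin preserving embedding is isometric. Each of its maximal margin hyperplanes, normalized by $\min_i y_if(x_i)=1$, has the least possible Lipschitz constant $2/d(X^+,X^-)$. So it is a hard margin Lipschitz classifier.

Our embeddings come from *dictionaries* $\mathcal F\subset B$ through

$$\Phi_{\mathcal F}:\mathcal X\to\ell_\infty(\mathcal F),\qquad x\mapsto(f(x))_{f\in\mathcal F}.$$

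They satisfy $\hat R_n(\Phi_{\mathcal F})=\hat R_n(\mathcal F)\le\hat R_n(B)$, so they inherit every upper bound known for $B$. Coordinate functionals have norm one. Hence $\Phi_{\mathcal F}$ is $\theta$-margin preserving if, for all $X^\pm$, some $f\in\mathcal F$ satisfies

$$\min_{X^+}f-\max_{X^-}f\ge\theta\,d(X^+,X^-).\tag{2}$$

We will use two standard estimates in the following form.

**Lemma 2 (Chaining)** *Let the functions in $\mathcal F$ be bounded by $r_k$. Suppose that for every $j\ge k$ with $N_j\le n$, the class $\mathcal F$ is a union of at most $\exp(\beta_j^2S^2/r_j^2)$ sets of $\|\cdot\|_\infty$-diameter at most $5r_j$, where $\beta_j\ge0$. Then $\hat R_n(\mathcal F)\le C(1+\sum_j\beta_j)I_\infty$.*

**Proof** By (1), $N_j>n$ implies $r_j\le I_\infty$. This settles the case $N_k>n$. Otherwise there is $J\ge k$ with $N_J\le n$ and $r_J\le2I_\infty$. Choose a representative of each set. Write $f$ as its representative at level $k$, plus the differences of consecutive representatives up to level $J$, plus a remainder bounded by $5r_J$.

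The differences at level $j$ are bounded by $15r_j$, and the logarithm of their number is at most $(\beta_j^2+\beta_{j-1}^2)S^2/r_j^2$. A class of $M$ functions bounded by $r$ has $\hat R_n\le r\sqrt{2\log(2M)/n}$. Now sum over the levels and use $\sum_jr_j\le2S$. ■

**Lemma 3 (Union over scales)** *If the functions in $\mathcal F_k$ are bounded by $r_k$, then $\hat R_n(\bigcup_{k\ge0}\mathcal F_k)\le\sup_k\hat R_n(\mathcal F_k)+2\Delta/\sqrt n$.*

**Proof** Let $\zeta_k:=n^{-1}\sup_{f\in\mathcal F_k}|\sum_i\sigma_if(x_i)|$. Changing one sign changes $\zeta_k$ by at most $2r_k/n$. The Efron-Stein inequality gives $\operatorname{Var}\zeta_k\le r_k^2/n$. Take expectations in $\sup_k\zeta_k\le\sup_kE\zeta_k+\sum_k|\zeta_k-E\zeta_k|$. ■

## 3. The Smallest Margin Preserving Space

We call $\mathcal X$ a *path space* if it is a length space (distances are infima of lengths of paths), or the vertex set of a finite connected unweighted graph with the shortest path metric. Examples are compact convex sets in normed spaces, compact connected Riemannian manifolds, the earth mover's distance over a compact space, and the edit distance on strings of bounded length over a finite alphabet.

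**Theorem 4 (Complexity of margin preserving embeddings)** *Let $\mathcal X$ be a totally bounded metric space.*

1. *There is a margin preserving isometric embedding with $\hat R_n(\Phi)\le CI_2$.*
2. *If $\mathcal X$ is a path space, there is a margin preserving isometric embedding with $\hat R_n(\Phi)\le CI_\infty$.*
3. *For every $\delta\in(0,1/2]$ there is a $(1-\delta)$-margin preserving isometric embedding with $\hat R_n(\Phi)\le C\sqrt{\log(1/\delta)}\,I_\infty$.*
4. *Every $\theta$-margin preserving embedding satisfies $\sup_PR_n(\Phi)\ge\theta I_\infty/11$ for all $n$.*

*In each of Parts 1–3, one embedding satisfies the bound for all $n$ and all samples.*

Parts 2 and 4 determine the smallest worst case complexity on every path space up to a universal factor. In particular, such a space has a margin preserving embedding of complexity $O(1/\sqrt n)$ if and only if $N(u)=O(u^{-2})$. Theorem 9 below shows that neither $I_2$ in Part 1 nor $\sqrt{\log(1/\delta)}$ in Part 3 can be improved.

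## 4. Complexity Bounds

### 4.1 Distances to Sets

For Part 1 we use the dictionary of distance functions to finite sets. Such coordinates are familiar from metric embedding theory (cf. Bourgain, 1985). The difficulty is to bound their complexity. At each scale $u$ this class has roughly $2^{N(u)}$ distinguishable members, as $B$ does, so Lemma 2 does not separate the two classes.

We will use instead that a distance to a set $A$ is a minimum, attained at some $a\in A$. The next lemma says that a random set can be revealed so that the uncertainty near each of its points is square summable over the scales. Here $\operatorname{Ent}$ denotes Shannon entropy. The proof is in Appendix A.

**Lemma 5 (Revealing a random set)** *Let $(Y,d)$ be a finite metric space with successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$. Assume that $|\mathcal P_j|\le2^j$, that $\mathcal P_J$ consists of single points, and that the sets of $\mathcal P_j$ have diameter at most $\varepsilon_j$, where $0<\varepsilon_{j+1}\le2^{-1/4}\varepsilon_j$. Let $A$ be a random non-empty subset of $Y$.*

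*Then there is a filtration $\mathcal G_0\subset\dots\subset\mathcal G_J$, with $\mathcal G_0$ trivial and $\mathcal G_J$ generated by $A$, such that $\operatorname{Ent}(\mathcal G_k)\le C2^k$ and the functions $v_k(a):=E(d(a,A)^2\mid\mathcal G_k)$, $a\in Y$, almost surely satisfy*

$$\sum_{k<J}\frac{v_k(a)}{\varepsilon_k^2}\le C\qquad\text{for all }a\in A.\tag{3}$$

For a function class $\mathcal U$, let $\mathcal U^\wedge$ be the class of pointwise minima of its finite non-empty subsets. Covering numbers of $\mathcal U$ refer to $\|\cdot\|_\infty$.

**Theorem 6 (Rademacher complexity of minima)** *If $\mathcal U$ is a totally bounded class of functions with values in $[0,r]$, then*

$$\hat R_n(\mathcal U^\wedge)\le C\Big(\frac1n\int_0^ru\min\{N(\mathcal U,u),n\}\,du\Big)^{1/2}.$$

The proof chains with information rather than cardinality, an idea used by Asadi et al. (2018). The gain over the usual entropy integral comes from Lemma 5.

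**Proof** *Discretization.* Fix $\eta>0$ and put

$$e_m:=\eta+\inf\{u>0:N(\mathcal U,u)\le m\},\qquad M:=\sum_{m\le n}e_m^2,\qquad J:=\lfloor\log_2n\rfloor.$$

For $j\le J$ choose an $e_{2^j}$-cover $\mathcal U_j\subset\mathcal U$ with at most $2^j$ elements, and let $Y:=\mathcal U_J$ with the uniform distance $d$. Every member of $\mathcal U^\wedge$ lies within $e_{2^J}\le\sqrt{2M/n}$ of a member of $Y^\wedge$.

Map each element of $\mathcal U_{j+1}$ to a nearest element of $\mathcal U_j$. Let $\mathcal P_j$ consist of the non-empty fibers of the composed map $Y\to\mathcal U_j$. Their diameters are at most

$$\varepsilon_j:=2\sum_{l=j}^J2^{(l-j)/4}e_{2^l}.$$

For $j>J$ put $\mathcal P_j:=\mathcal P_J$ and $\varepsilon_j:=2^{(J-j)/4}\varepsilon_J$. The assumptions of Lemma 5 hold. Since $2^{j/2}\varepsilon_j=2\sum_{l=j}^J2^{-(l-j)/4}\,2^{l/2}e_{2^l}$, Young's convolution inequality gives

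$$\sum_{j\le J}2^j\varepsilon_j^2\le C\sum_{l\le J}2^le_{2^l}^2\le CM.\tag{4}$$

*Variances.* Write $f_A:=\min_{a\in A}a$. We use the Euclidean product and norm on the vectors of sample values. Let $A=A(\sigma)\subset Y$ maximize $\langle\sigma,f_A\rangle$, with a fixed rule for ties. Apply Lemma 5 to $A$, and put $f:=f_A$ and $f_k:=E(f\mid\mathcal G_k)$.

Let $a_i\in A$, chosen as a function of $A$, attain the minimum at $x_i$. If $A'$ is a conditionally independent copy of $A$ given $\mathcal G_k$, then $f_{A'}(x_i)-f_A(x_i)\le d(a_i,A')$. By the symmetry between $A$ and $A'$,

$$E\big(f(x_i)-f_k(x_i)\big)^2=E\big(f_{A'}(x_i)-f_A(x_i)\big)_+^2\le E\,d(a_i,A')^2=E\,v_k(a_i).$$

As $a_i\in A$, we can sum with (3) and obtain

$$\sum_{k<J}\varepsilon_k^{-2}E\|f-f_k\|_2^2\le Cn.\tag{5}$$

*Information.* For every $\sigma$-algebra $\mathcal G$ generated by a function of the signs,

$$E\|E(\sigma\mid\mathcal G)\|_2^2\le2\sum_i\big(\log2-\operatorname{Ent}(\sigma_i\mid\mathcal G)\big)\le2\operatorname{Ent}(\mathcal G).$$

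This is Pinsker's inequality followed by subadditivity of entropy (cf. Impagliazzo et al., 2014). Now $f_0$ is deterministic, $f_J=f$, and $E\|f_{k+1}-f_k\|_2^2\le E\|f-f_k\|_2^2$. Therefore

$$\begin{aligned}E\langle\sigma,f\rangle&=\sum_{k<J}E\big\langle E(\sigma\mid\mathcal G_{k+1}),f_{k+1}-f_k\big\rangle\\&\le C\sum_{k<J}2^{k/2}\big(E\|f-f_k\|_2^2\big)^{1/2}\le C\sqrt{Mn},\end{aligned}$$

where the last step uses Cauchy-Schwarz, (4) and (5).

*Conclusion.* Subtracting a fixed member of $Y^\wedge$ and using the symmetry of $\sigma$ gives $n\hat R_n(Y^\wedge)\le2E\langle\sigma,f\rangle+r\sqrt n$. Hence $\hat R_n(\mathcal U^\wedge)\le C\sqrt{M/n}+r/\sqrt n$. Since $e_m-\eta>u$ implies $N(\mathcal U,u)>m$, the limit of $M$ as $\eta\to0$ is at most twice the integral in the theorem. That integral is at least $r^2/2$, so it also absorbs the last term. ■

**Proof of Theorem 4, Part 1** The class $\mathcal D:=\{d(\cdot,z):z\in\mathcal X\}$ is isometric to $\mathcal X$, so $\hat R_n(\mathcal D^\wedge)\le CI_2$. The function $d(\cdot,X^-)\in\mathcal D^\wedge$ satisfies (2) with $\theta=1$. ■

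The hard margin representer theorem of von Luxburg and Bousquet remains valid in this space. Their 1-nearest neighbor solution $(d(\cdot,X^-)-d(\cdot,X^+))/d(X^+,X^-)$ is given by a functional of norm at most $2/d(X^+,X^-)$, so it still has maximal margin.

### 4.2 Path Spaces

In a path space we can do better by moving the decision boundary to a position where few points of the covers lie near it. Boundaries of this type are a standard tool in harmonic analysis (cf. Christ, 1990).

Put $\kappa:=0$ for a length space and $\kappa:=1/2$ for a graph. For $\emptyset\ne G\subsetneq\mathcal X$ define

$$s_G(x):=\begin{cases}d(x,G)-\kappa&x\notin G\\ \kappa-d(x,\mathcal X\setminus G)&x\in G.\end{cases}$$

Let $\partial G$ be the topological boundary in a length space, and the set of endpoints of edges leaving $G$ in a graph. Every path from $G$ to its complement contains a boundary point or such an edge, respectively. Taking nearly shortest paths gives

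$$|s_G(x)|=\kappa+d(x,\partial G),\tag{6}$$

as well as $|s_G(x)|+|s_G(y)|\le d(x,y)$ for $x\in G$, $y\notin G$. Thus $s_G$ is 1-Lipschitz.

Let $W_j(G):=\{z\in Z_j:|s_G(z)|\le2r_j\}$. We call $G$ *$k$-thin* if

$$|W_j(G)|\le55\cdot2^{(k-j)/2}N_j\qquad\text{for all }j\ge k.$$

Let $\mathcal F_k$ consist of the functions $s_G$ for $k$-thin $G$, truncated to $[-r_k,r_k]$.

**Lemma 7 (Thin boundaries)** *Let $\mathcal X$ be a path space.*

1. *If $\rho:=d(X^+,X^-)\in(r_k/2,r_k]$, some $f\in\mathcal F_k$ satisfies (2) with $\theta=1$.*
2. *$\hat R_n(\mathcal F_k)\le CI_\infty$ for all $k$.*

**Proof** For the first claim, let $\varphi:=d(\cdot,X^-)$. Draw $t$ uniformly from $(0,\rho)$, or from $\{\frac12,\frac32,\dots,\rho-\frac12\}$ in a graph, and put $G:=\{\varphi\le t\}$. Since $\varphi$ is 1-Lipschitz, and integer valued in a graph, we have $s_G\le\varphi-t\le0$ on $G$ and $s_G\ge\varphi-t>0$ outside $G$. In particular $s_G\le-t$ on $X^-$ and $s_G\ge\rho-t$ on $X^+$. Truncation preserves these two inequalities.

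A point $z\in Z_j$ can belong to $W_j(G)$ only if $|\varphi(z)-t|\le2r_j$. In both cases this has probability at most $8r_j/\rho\le16\cdot2^{k-j}$. Hence

$$E\sum_{j\ge k}2^{(j-k)/2}\frac{|W_j(G)|}{N_j}\le\frac{16}{1-2^{-1/2}}<55,$$

so $G$ is $k$-thin for some $t$.

For the second claim, define the level $j$ record of $G$ to consist of $G\cap Z_k$ and the sets $W_i(G)$ and $G\cap W_i(G)$ for $k\le i\le j$. By induction, the record determines $G\cap Z_j$. Indeed, a point $z\in Z_i\setminus W_i(G)$ with $i>k$ has $|s_G(z)|>r_{i-1}$. So it lies on the same side as its nearest point in $Z_{i-1}$.

Let $G$ and $G'$ have the same level $j$ record. If $r_j<\kappa$, then $Z_j=\mathcal X$ and $G=G'$. Otherwise every point of $\partial G$ is within $r_j$ of $W_j(G)$, and (6) gives

$$d(x,W_j(G))-r_j\le|s_G(x)|\le d(x,W_j(G))+2r_j.$$

The same holds for $G'$. Thus $|s_G-s_{G'}|\le3r_j$ on $Z_j$, and $\|s_G-s_{G'}\|_\infty\le5r_j$.

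It remains to count the records. For $0<p\le1$, the number of ways to choose at most $pN$ out of $N$ points and give each one a bit is at most $p^{-pN}(1+2p)^N\le\exp(3\sqrt p\,N)$. If $N_j\le n$, the logarithm of the number of records of $k$-thin sets is therefore, by (1), at most

$$C\sum_{i=k}^j2^{(k-i)/4}N_i\le C\,2^{(k-j)/4}S^2/r_j^2 .$$

Lemma 2 applies with $\beta_j=C2^{(k-j)/8}$. ■

Part 2 of Theorem 4 follows by taking the dictionary $\bigcup_k\mathcal F_k$ and applying Lemma 3.

### 4.3 Approximate Margins

**Proof of Theorem 4, Part 3** Put $\eta_k:=\delta r_k/4$, and let $Y_k\subset\mathcal X$ be a maximal set with pairwise distances greater than $\eta_k$. Define

$$\mathcal D_k:=\{\min(d(\cdot,z),r_k):z\in Y_k\},\qquad\mathcal F:=\mathcal D\cup\bigcup_{k\ge0}\mathcal D_k^\wedge.\tag{7}$$

The class $\mathcal D$ makes $\Phi_{\mathcal F}$ isometric. Let $\rho=d(X^+,X^-)\in(r_k/2,r_k]$, and let $A\subset Y_k$ consist of a nearest point to each point of $X^-$. The function $\min(d(\cdot,A),r_k)$ is at most $\eta_k$ on $X^-$ and at least $\rho-\eta_k$ on $X^+$. This gives (2) with $\theta=1-\delta$.

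We have $N(\mathcal D_k,u)\le N(\max\{u,\eta_k\}/2)$. Theorem 6 and (1) yield

$$\hat R_n(\mathcal D_k^\wedge)^2\le\frac Cn\int_0^{r_k}\frac{S^2u\,du}{\max\{u,\eta_k\}^2}\le C\log(1/\delta)\,I_\infty^2.$$

The class $\mathcal D$ splits into $N_j$ sets of diameter at most $2r_j$, and $\log N_j\le2S/r_j$ when $N_j\le n$. Lemma 2 with $\beta_j^2=2^{1-j}$ gives $\hat R_n(\mathcal D)\le CI_\infty$. Lemma 3 completes the proof. ■

## 5. Negative Results

### 5.1 Worst Case Distributions

A *molecule* is a finitely supported function $\mu$ on $\mathcal X$ whose values sum to zero. We write $\Phi\mu:=\sum_x\mu(x)\Phi(x)$. The Arens-Eells norm $\|\mu\|_{AE}$ is the maximum of $\sum_x\mu(x)f(x)$ over 1-Lipschitz $f$.

**Lemma 8 (Random molecules)** *Let $X_i,X_i'$ be iid with law $P$, and let $\mu:=\sum_{i\le n}(\mathbb 1_{X_i}-\mathbb 1_{X_i'})$. Then $R_n(\Phi)\ge E\|\Phi\mu\|/(2n)$. If $1/(4n)\le P(G)\le1/2$, the total mass of $\mu$ on $G$ satisfies $E|\mu(G)|\ge\sqrt{nP(G)/7}$.*

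**Proof** The first claim is symmetrization. The variable $\mu(G)$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $v\ge nP(G)\ge1/4$, and its fourth moment is at most $v+3v^2\le7v^2$. Hölder's inequality gives $E|\mu(G)|\ge v^{3/2}/\sqrt{7v^2}$. ■

**Proof of Theorem 4, Part 4** For $u<\Delta$ there are $m:=\max\{2,\min\{N(u),n\}\}$ points with pairwise distances greater than $u$. Let $P$ be uniform on them. Separating the positive from the negative support of $\mu$ gives $\|\Phi\mu\|\ge\theta u\|\mu\|_1/2$. By Lemma 8,

$$R_n(\Phi)\ge\frac{\theta u}{4n}\,m\sqrt{\frac n{7m}}\ge\frac{\theta\,\psi_n(u)}{11}.$$

Now take the supremum over $u<\Delta$, which equals $\theta I_\infty/11$ because $N$ is non-increasing. ■

**Example 1 (A gain of order $\log n$)** *Let $\mathcal X$ be the infinite rooted tree in which every vertex has four children, and the edges ending at depth $j$ are intervals of length $2^{-j}$. It is a length space with $N(2^{-j})\le2\cdot4^j$, so Theorem 4 gives complexity $O(1/\sqrt n)$. Let $P$ be uniform on the vertices of depth $J$, where $4^J\le n$. On each edge, give $f$ the slope $\pm1$ according to the sign of the $\mu$-mass below that edge. Lemma 8 yields*

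$$E\|\mu\|_{AE}\ge\sum_{j=1}^J4^j2^{-j}\sqrt{n4^{-j}/7}=J\sqrt{n/7}.$$

*So the Arens-Eells space has the same margins, but worst case complexity at least $c\log n/\sqrt n$.*

Outside path spaces, exact margins can force the larger order $I_2$.

**Theorem 9 (Sharpness of Parts 1 and 3)** *Let $a_1\ge a_2\ge\dots>0$ tend to zero, and put $K(u):=|\{m:a_m>u\}|$. There is a metric space with $K(u)\le N(u)\le3+5K(u/2)$ on which every margin preserving embedding satisfies $\sup_PR_n(\Phi)\ge cI_2$ for all $n$.*

*If $a_m=m^{-1/2}$ and $0<\delta\le1/4$, every $(1-\delta)$-margin preserving embedding of this space satisfies $\sup_PR_n(\Phi)\ge c\sqrt{\log(1/\delta)}\,I_\infty$ for all large $n$.*

**Proof** Let $b_0,b_1,\dots$ be the unit vectors of $\ell_1$. Put $r:=a_1$, $p_m:=a_mb_m$, $a_\infty:=0$ and $p_\infty:=0$. Define

$$\mathcal X:=\big\{p_m+tb_0:\ m\in\{1,2,\dots,\infty\},\ t\in\{0,\ r\pm a_m,\ -r\pm a_m\}\big\}\subset\ell_1.$$

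The points $p_m$ with $a_m>u$ need different balls of radius $u$. The three balls around $0$ and $\pm rb_0$ cover all points with $a_m\le u/2$. This proves the bounds on $N$. Since $\Delta\le6a_1$, integration gives $nI_2^2\le64M$, where $M:=\sum_{m\le n}a_m^2$.

Let $\Phi$ be $(1-\delta)$-margin preserving, with $\delta\ge0$. Let $\mu\neq0$ be a molecule on the points $p_m$, and let $s_m$ be the sign of $\mu(p_m)$. Consider

$$X^\pm:=\{p_m+(\pm r-s_ma_m)b_0:\ \mu(p_m)\ne0\}.$$

The 1-Lipschitz function $x\mapsto x_0+\sum_{1\le m<\infty}s_mx_m$ equals $\pm r$ on $X^\pm$, so $d(X^+,X^-)\ge2r$. Hence some $f=T\Phi+b$ with $\|T\|\le1$ satisfies $\pm f\ge(1-\delta)r$ on $X^\pm$. A point $p_m$ in the support of $\mu$ is within $r\mp s_ma_m$ of $X^\pm$. As $f$ is 1-Lipschitz, this forces $|f(p_m)-s_ma_m|\le\delta r$. Consequently

$$\|\Phi\mu\|\ge\sum_m(a_m-\delta r)|\mu(p_m)|.\tag{8}$$

For $\delta=0$, take $P(p_\infty)=1/2$ and $P(p_m)=a_m^2/(4M)+1/(4n)$ for $m\le n$. Then (8) and Lemma 8 give $R_n(\Phi)\ge c\sqrt{M/n}\ge cI_2$.

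For $a_m=m^{-1/2}$, put $m_0:=\lfloor1/(4\delta^2)\rfloor\ge4$ and $H:=\sum_{m\le m_0}1/m\ge2$. Take $P(p_m)=1/(mH)$ for $m\le m_0$. On this range $a_m-\delta r\ge a_m/2$. For $n\ge m_0H$ we obtain $R_n(\Phi)\ge c\sqrt{H/n}$. Finally $H\ge c\log(1/\delta)$ and $I_\infty\le C/\sqrt n$. ■

### 5.2 Individual Samples

Suppose that every ball of $\mathcal X$ can be covered by $D$ balls of half the radius. Then the dictionary (7) is essentially the smallest one on each sample separately, and hence for every distribution. We normalize competing embeddings by $\|\Psi(x)\|\le\Delta$, which also holds for the Arens-Eells embedding.

**Theorem 10 (Optimality on every sample)** *Let $\mathcal X$ have doubling constant $D$, and let $\mathcal F$ be given by (7). For every $\theta$-margin preserving $\Psi$ with $0<\theta\le1$ and $\sup_x\|\Psi(x)\|\le\Delta$, and for every sample,*

$$\hat R_n(\mathcal F)\le\frac{C'}\theta\Big(\hat R_n(\Psi)+\frac\Delta{\sqrt n}\Big),$$

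*where $C'$ depends only on $D$ and $\delta$.*

**Proof** Dudley's entropy bound gives $\hat R_n(\mathcal D)\le C'\Delta/\sqrt n$. By Lemma 3 it suffices to treat each $\mathcal D_k^\wedge$.

Partition $\mathcal X$ into the Voronoi cells $Q$ of a maximal $r_k$-separated set, and let $n_Q$ count the sample points in $Q$. On $Q$, the function $\min(d(\cdot,A),r_k)$ depends only on the points of $A\subset Y_k$ within $2r_k$ of the center. So there are at most $C'$ restrictions to $Q$, and

$$n\hat R_n(\mathcal D_k^\wedge)\le C'r_k\sum_Q\sqrt{n_Q}.$$

Color the centers with $C'$ colors so that centers of equal color are more than $3r_k$ apart. Cells of equal color are then more than $r_k$ apart. Keep the cells with $n_Q>0$ of the color that contributes most to the last sum. For these, let $\tau_Q:=\sum_{x_i\in Q}\sigma_i$, and let $m_Q$ be the mean of the $\Psi(x_i)$ with $x_i\in Q$. Conditioning on the $\tau_Q$ and applying Jensen's inequality gives $n\hat R_n(\Psi)\ge E\|\sum_Q\tau_Qm_Q\|$.

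Label the sample points in $Q$ by the sign of $\tau_Q$, counting zero as positive. Some $T\Psi+b$ with $\|T\|\le1$ and $|b|\le\Delta$ realizes these labels with margin $\theta r_k/2$. Indeed, if both labels occur, the function from Definition 1 takes both signs, which implies $|b|\le\Delta$. Otherwise take $T=0$ and $b=\pm\Delta$. Thus

$$\Big\|\sum_Q\tau_Qm_Q\Big\|\ge\frac{\theta r_k}2\sum_Q|\tau_Q|-\Delta\Big|\sum_Q\tau_Q\Big|.$$

The claim follows from $E|\tau_Q|\ge c\sqrt{n_Q}$ and $E|\sum_Q\tau_Q|\le\sqrt n$. ■

## 6. Soft Margins

For training data $(x_i,y_i)$, with repetitions allowed, and for $\lambda>0$, put

$$\operatorname{val}_\Phi:=\inf_{T,b}\ \|T\|+\lambda\sum_i\big(1-y_i(T\Phi(x_i)+b)\big)_+ .$$

The soft margin Lipschitz classifier has the value $\operatorname{val}_{\rm Lip}:=\inf_fL(f)+\lambda\sum_i(1-y_if(x_i))_+$, where $L(f)$ is the Lipschitz constant. We always have $\operatorname{val}_{\rm Lip}\le\operatorname{val}_\Phi$.

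**Theorem 11 (Soft margin embeddings)**

1. *Let $\delta\in(0,1/2]$. Each dictionary of Section 4 can be enlarged so that $\operatorname{val}_\Phi\le(1+\delta)\operatorname{val}_{\rm Lip}$ for all data and all $\lambda$. This increases $\hat R_n$ by at most $C\log(1/\delta)I_\infty$.*
2. *If an embedding satisfies this inequality for all data and all $\lambda$, with some $\delta\ge0$, then $\|\Phi\mu\|\ge\|\mu\|_{AE}-\delta\Delta\|\mu\|_1$ for all integer valued molecules $\mu$.*

**Proof** Let $B_k$ be the set of 1-Lipschitz functions bounded by $r_k$. We code these functions by increments, in the manner of Kolmogorov and Tihomirov (1961). Record $\lfloor f(z)/r_i\rfloor$ for $z\in Z_i$ and $k\le i\le j$. Each entry at level $k$ has three possible values. Each later entry has at most six, given the entry of the nearest point in $Z_{i-1}$. This splits $B_k$ into at most $6^{N_k+\dots+N_j}$ sets of diameter at most $3r_j$.

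Put $l:=\lceil\log_2(12/\delta)\rceil$, and let $\mathcal H_k$ contain one function from each set at level $k+l$. It is a $\delta r_k/4$-cover of $B_k$. Lemma 2 applies to it with $\beta_j=C\min\{1,2^{k+l-j}\}$. By Lemma 3, adding $\bigcup_k\mathcal H_k$ to a dictionary costs at most $C\log(1/\delta)I_\infty$.

Constant functions are realized with $T=0$, so let $L:=L(f)>0$. Let $\bar f$ be the truncation of $f$ to $[-1,1]$. If $1/L\le\Delta$, choose $k$ with $1/L\le r_k<2/L$ and put $b:=0$. Otherwise put $k:=0$ and let $b$ be any value of $\bar f/L$. In both cases $\bar f/L-b\in B_k$ and $Lr_k\le2$. So some $g\in\mathcal H_k$ satisfies $\|\bar f-L(g+b)\|_\infty\le\delta/2$. The function $h:=(1+\delta)L(g+b)$ uses a functional of norm at most $(1+\delta)L$, and for $y=\pm1$,

$$(1-yh)_+\le(1+\delta)(1-y\bar f)\le(1+\delta)(1-yf)_+ .$$

This proves Part 1.

For Part 2, take $|\mu(x)|$ copies of each $x$, labeled by the sign of $\mu(x)$. Let $\lambda:=1/t$ with $t>\|\Phi\mu\|$. Dropping the positive parts shows that $\operatorname{val}_\Phi\ge\lambda\|\mu\|_1$. Let $f\in B$ attain $\|\mu\|_{AE}$. Testing with $f/\Delta$ gives

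$$\operatorname{val}_{\rm Lip}\le1/\Delta+\lambda\big(\|\mu\|_1-\|\mu\|_{AE}/\Delta\big).$$

Together these yield $t\ge\|\mu\|_{AE}-\delta\Delta\|\mu\|_1$. Now let $t$ decrease to $\|\Phi\mu\|$. ■

For $\delta=0$, Part 2 shows that preserving all soft margin values exactly forces the Arens-Eells norm on molecules. It also shows that the factor $\log(1/\delta)$ is necessary. In Example 1 we have $\Delta=2$ and $E\|\mu\|_1\le2^J\sqrt{2n}$. Choosing $J=\lfloor\log_2(1/\delta)\rfloor$ gives $R_n(\Phi)\ge c\log(1/\delta)/\sqrt n$ for small $\delta$ and $n\ge\delta^{-2}$.

## 7. Discussion

The hard margins of the Lipschitz classifier do not require the whole Lipschitz ball. A Lipschitz function can fit noise at all scales simultaneously, and this is why $I_1$ adds the contributions of the scales. For distances to sets, these contributions add only in squares. For signed distances to thin boundaries, only the largest one counts.

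The improvement is at most logarithmic in $n$, since $I_1\le(1+\frac12\log n)I_\infty$. By Part 4 of Theorem 4, no margin preserving embedding can gain more, and Example 1 shows that the full gain occurs. Our results concern the complexity of the whole dual unit ball. They do not improve error bounds for one fixed margin that are derived from fat-shattering dimensions (Gottlieb et al., 2014; see also Ashlagi et al., 2026).

Two questions remain open. For exact margins on a given space which is not a path space, we locate the optimal complexity between $cI_\infty$ and $CI_2$, but we do not know which geometric quantity determines it. We have also not determined the smallest isometric embedding when no condition is placed on the margins.

## Appendix A. Proof of Lemma 5

We reveal $A$ by asking which sets of the partitions it meets. Normally we descend one level per round. Where much uncertainty has accumulated, we descend two levels. This happens rarely enough to keep the number of questions small, and it makes the later uncertainty decay geometrically.

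Put $q:=2^{-1/2}$, so that $\varepsilon_{j+1}^2\le q\varepsilon_j^2$ and $\sum_{i\ge0}q^i<4$. A *cell* is a set of some $\mathcal P_j$ together with its level $j$. Its *ancestors* are the cells of level at most $j$ which contain it, including the cell itself. We discard outcomes of probability zero.

**The questions.** After round $k$ we have a family $\mathcal A_k$ of disjoint cells of level at least $k$. Each of them meets $A$, and together they cover $A$. We start with $\mathcal A_0:=\{Y\}$, and let $\mathcal G_k$ be generated by the answers of rounds $1,\dots,k$. For a fixed cell $Q$ define

$$\xi_l(Q):=\begin{cases}d(Q,A)^2/\varepsilon_i^2&\text{if }\mathcal A_l\text{ contains an ancestor of }Q\text{, of level }i\\0&\text{if }\mathcal A_l\text{ contains no ancestor of }Q,\end{cases}$$

$$H_k(Q):=\sum_{l=0}^kE\big(\xi_l(Q)\mid\mathcal G_l\big).$$

A cell $Q\in\mathcal A_k$ of level $k+h$ has *lead* $h$. We call it *fast* if $H_k(Q)>12(h+1)$, which is a $\mathcal G_k$-measurable condition. In round $k+1$ we take the subcells of $Q$ two levels down if $Q$ is fast, and one level down otherwise. For each of them we ask whether it meets $A$. The cells with a positive answer form $\mathcal A_{k+1}$.

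All answers are functions of $A$. The cells of $\mathcal A_J$ are single points, so $\mathcal G_J$ is generated by $A$.

**Large values of $H_k$ are rare.** Fix $Q$. If $\mathcal A_l$ contains an ancestor of $Q$ of level $i$, this ancestor meets $A$, so $d(Q,A)\le\varepsilon_i$. These levels increase strictly with $l$. Comparing each term with the last non-zero one gives $\sum_l\xi_l(Q)\le4$.

Hence the adapted non-negative variables $\alpha_l:=E(\xi_l(Q)\mid\mathcal G_l)$ satisfy $E(\sum_{l\ge m}\alpha_l\mid\mathcal G_m)\le4$ for every $m$. We now use the classical moment argument for such sums (cf. Garsia, 1973). Summing over the indices from the last to the first gives, for every integer $p\ge1$,

$$E\,H_k(Q)^p\le p!\;E\sum_{l_1\le\dots\le l_p}\alpha_{l_1}\cdots\alpha_{l_p}\le p!\,4^p .$$

Therefore $E\exp(H_k(Q)/8)\le2$, and

$$\Pr\big(H_k(Q)>12h\big)\le2e^{-3h/2}\le2\cdot4^{-h}.\tag{9}$$

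**The entropy bound.** If $Q$ is an ancestor of $R$, then $d(Q,A)\le d(R,A)$, and so $\xi_l(Q)\le\xi_l(R)$. Thus $H_l(Q)\le H_k(R)$ for $l\le k$.

Suppose we ask about a cell $R$ of level $k+h$ in round $k$, with $h\ge1$. Then some ancestor of $R$ was fast when its lead was $h-1$. Hence $H_k(R)>12h$. There are at most $2^{k+h}$ cells of level $k+h$, so by (9) the expected number of questions in round $k$ is at most

$$\sum_{h\ge0}2^{k+h}\cdot2\cdot4^{-h}=4\cdot2^k.$$

Ask the questions of each round in a fixed order. Earlier answers determine both the next question and the end of round $k$. The answers of the first $k$ rounds therefore form a prefix-free binary code for the atoms of $\mathcal G_k$. Its expected length is at most $8\cdot2^k$, which gives $\operatorname{Ent}(\mathcal G_k)\le8\cdot2^k\log2$.

**Proof of (3).** Fix an outcome and a point $a\in A$. Let $Q_k\in\mathcal A_k$ contain $a$, let $h_k$ be its lead, and put $t_k:=v_k(a)/\varepsilon_{k+h_k}^2$. Given $\mathcal G_k$, the cell $Q_k$ is known to meet $A$, so $t_k\le1$.

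For every fixed cell $Q\ni a$ of level $j$ we have $d(a,A)^2\le2d(Q,A)^2+2\varepsilon_j^2$ on all outcomes. Take conditional expectations and then substitute $Q=Q_k$. This gives

$$\sum_{l\le k}t_l\le2H_k(Q_k)+2\sum_{l\le k}\frac{\varepsilon_{k+h_k}^2}{\varepsilon_{l+h_l}^2}\le2H_k(Q_k)+8.\tag{10}$$

For a given $h$, the indices $k<J$ with $h_k=h$ form an interval. At all of them except possibly the last, $Q_k$ is not fast. Apply (10) at the second to last index, if there is one, and use $t_k\le1$ at the last. We get $\sum_{k:h_k=h}t_k\le24(h+1)+9$. Finally,

$$\sum_{k<J}\frac{v_k(a)}{\varepsilon_k^2}\le\sum_{k<J}q^{h_k}t_k\le\sum_{h\ge0}q^h(24h+33)\le C.\qquad■$$
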